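\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hw}{\widehat{w}}

\begin{document}

\title{Metric Entropy Governs the Cost of Diffusion Sampling\\ on Every Support}
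\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score-based samplers are fast when the support of the data has small metric entropy. Known lower bounds rely on specially constructed supports, and do not say whether metric entropy is the true cost for any other geometry. This paper proves a converse for every compact set $\cX\subset\R^d$. Let $k$ be the intrinsic dimension of $\cX$, defined through covering numbers. Up to logarithmic factors, sampling from all distributions on $\cX$ with $\eps$-accurate scores requires $\sqrt{k}+\eps^2k$ score queries, even for an algorithm that knows $\cX$. This matches a recent upper bound, and so determines the query complexity of every support. The term $\eps^2k$ cannot be amortized: it is paid for each of up to $e^{ck}$ samples. We also show that, on every support, the Denoising Diffusion Probabilistic Model (DDPM) needs $\Omega(k)$ steps even with exact scores, throughout a broad class of stochastic coefficient designs. This bound concerns the law of the output and is tight up to one logarithmic factor. The proofs use no product structure, smoothness or symmetry of $\cX$.
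\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model produces a sample by calling a learned score function many times, and these calls account for nearly all of its running time \citep{ho2020,song2021}. In practice the number of calls is far below the dimension of the data. The usual explanation is that the data occupy a set of low complexity \citep{pope2021}. This paper identifies the property of that set on which the number of calls depends.

\subsection{Diffusion models}

Let $\mu$ be a distribution on $\R^d$. A diffusion model corrupts $X_0\sim\mu$ by increasing amounts of Gaussian noise, which gives variables $X_1,\ldots,X_T$, and learns the score of each noisy law. By Tweedie's formula, this is the same as learning the denoisers $\E[X_0\mid X_t]$. The DDPM sampler starts from pure noise and passes through the noise levels in reverse order. At each level it moves towards the denoised point and adds fresh noise.

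More generally, a sampler may query the learned scores at any points and noise levels it likes. We treat training as given, and count the queries needed when $\mu$ is supported on a set $\cX$.

\subsection{Limitations of existing results}

\citet{liyan2024} proposed to measure the intrinsic dimension $k$ of $\cX$ by its metric entropy. They proved that DDPM with a suitable coefficient design needs only $\widetilde O(k^4)$ steps. The dependence on $k$ was later made linear \citep{potaptchik2024,huang2024,liang2025} and extended to many other designs \citep{cai2026}. Recently \citet{chen2026b} gave a different sampler that uses $\widetilde O(\sqrt k+\eps^2k)$ queries when the score error is $\eps$. All of these upper bounds hold for every set $\cX$.

The lower bounds are of a different kind. \citet{xun2026} proved that $\widetilde\Omega(\sqrt d)$ queries can be necessary, and \citet{chen2026b} and \citet{wang2026} added the term $\eps^2d$. Each of these results exhibits one hard family and is stated in terms of $d$. In \citet{xun2026} and \citet{wang2026}, for example, the family consists of random codes in the Boolean cube, and the analysis uses the independence of the coordinates. For DDPM with exact scores, the lower bounds of \citet{liyan2024} and \citet{potaptchik2024} concern divergences between transitions or paths, which only bound the output error from above. The bound of \citet{jiao2025} concerns the output, and gives $\Omega(\sqrt d)$ steps for a Gaussian target.

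These results do not determine the cost for a given support. A curved manifold or a collection of images need not contain a large cube. Such a set might be much easier than its entropy suggests, and a sampler tailored to it might beat every generic one. In statistics, a procedure is called adaptive if, on each class, it matches the best procedure designed for that class. Adaptivity in this sense requires a lower bound for each $\cX$ separately.

\subsection{Our contributions}

We prove such lower bounds. The following statements hold for every compact $\cX$ whose intrinsic dimension $k$ exceeds a constant.
\begin{itemize}
\item Any sampler needs $\widetilde\Omega(\sqrt k)+\Omega(\eps^2k)$ queries, even if it knows $\cX$ and has unlimited computing power. With the upper bound of \citet{chen2026b}, the minimax query complexity over distributions on $\cX$ is therefore
\[
\widetilde\Theta\big(\sqrt k+\eps^2k\big).
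\]
Up to logarithmic factors, no feature of $\cX$ other than its metric entropy affects this cost.
\item Producing $n$ samples takes $\Omega(n\eps^2k)$ queries, for every $n\le e^{ck}$. Batching, caching and black-box distillation cannot remove this cost with a subexponential query budget.
\item With exact scores, DDPM needs $\Omega(k)$ steps to bring its output within total variation (TV) distance $1/2$ of the target. This holds for a broad class of stochastic coefficient designs, even if the design is tuned to $\cX$.
\end{itemize}
In particular, when the score error is as large as DDPM tolerates, the design of \citet{liyan2024} is nearly minimax optimal among all samplers, on all supports at once.

Our hard instances build on two earlier ideas. The first is to hide the size of a random code \citep{xun2026}. The second is to mix codes of many sizes and cut off likelihood ratios \citep{chen2026b,wang2026}. The new ingredients replace the product structure of the cube. We construct an oracle from conditional expectations of random weights, so that its error is controlled by the posterior variance alone. We show that any separated set has a large subset whose information density concentrates at all noise levels. For DDPM, we show that the sampler commits to one point at a predictable noise level, however coarse its steps are.

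\section{Problem set-up}\label{sec:setup}

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line, and are universal unless stated otherwise.

\paragraph{Target data distribution.}
Let $\cX$ be a nonempty compact subset of $\{x\in\R^d:\|x\|\le R\}$, and let $\cP(\cX)$ be the set of distributions on $\cX$. Fix an early-stopping level $\tau\in(0,R)$. Given $\mu\in\cP(\cX)$, the goal is to sample from $\mu_\tau\coloneqq\mu*\cN(0,\tau^2I_d)$. We write $L\coloneqq\log(eR/\tau)$.

\paragraph{Intrinsic dimension.}
Let $N_r(\cX)$ be the least number of closed balls of radius $r$ that cover $\cX$, and define
\begin{equation}\label{eq:k}
k=k(\cX,\tau)\coloneqq\max\Big\{1,\ \inf_{r>0}\Big(\log N_r(\cX)+\frac{r^2}{\tau^2}\Big)\Big\}.
\end{equation}
This is the metric entropy used by \citet{liyan2024}, with the resolution optimized as in \citet{chen2026a}. Taking $r=R$ shows that $k\le R^2/\tau^2$. For a set of box dimension $m>0$, one has $k\sim m\log(1/\tau)$ as $\tau\to0$. For $N\ge3$ points at mutual distance at least $2\tau\sqrt{\log N}$, one has $k=\log N$.

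\paragraph{Score functions.}
For a signal-to-noise ratio $\lambda>0$, the denoiser of $\mu$ is
\[
D^\mu_\lambda(y)\coloneqq\E\big[X\mid X+\lambda^{-1/2}G=y\big],\qquad X\sim\mu,\quad G\sim\cN(0,I_d)\ \text{independent}.
\]
The score of $X+\lambda^{-1/2}G$ is $\lambda(D^\mu_\lambda(y)-y)$, so we work with denoisers. An oracle is a measurable map $(\lambda,y)\mapsto\hD_\lambda(y)$. It is \emph{$\eps$-accurate} for $\mu$ if
\begin{equation}\label{eq:acc}
\err(\lambda)\coloneqq\lambda\,\E\big\|(\hD_\lambda-D^\mu_\lambda)(X+\lambda^{-1/2}G)\big\|^2\le\eps^2\qquad\text{for all }\lambda>0 .
\end{equation}
The quantity $\err(\lambda)$ is the excess noise-prediction loss, as in \citet{chen2026b}.

\paragraph{Query complexity.}
A sampler is a randomized algorithm that queries the oracle adaptively at pairs $(\lambda,y)$. It may depend arbitrarily on $\cX$, $\tau$ and $\eps$. We say that it \emph{produces $n$ samples} if the joint law of its $n$ outputs is within TV distance $1/4$ of a mixture of product laws $P^{\otimes n}$, each with $\TV(P,\mu_\tau)\le1/4$. This covers $n$ independent runs of an accurate sampler, and also $n$ draws from a generator that was fitted to the oracle. For $n=1$ it says exactly that the output is within TV distance $1/2$ of $\mu_\tau$.

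Let $Q_n=Q_n(\cX,\tau,\eps)$ be the least $Q$ such that some sampler making at most $Q$ queries produces $n$ samples, for every $\mu\in\cP(\cX)$ and every $\eps$-accurate oracle. We set $Q_n=\infty$ if there is no such sampler.

\paragraph{The DDPM sampler.}
Let $\alpha_t\in(0,1)$, $\ab_t\coloneqq\prod_{i\le t}\alpha_i$ and $\mathsf{snr}_t\coloneqq\ab_t/(1-\ab_t)$. Let $q_t$ be the law of $X_t=\sqrt{\ab_t}X_0+\sqrt{1-\ab_t}\,G$, where $X_0\sim\mu$. Given estimates $s_t$ of $\nabla\log q_t$, the sampler is
\begin{equation}\label{eq:ddpm}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big)\quad(t=T,\ldots,2),\qquad Y_T\sim\cN(0,v_TI_d),
\end{equation}
with independent standard Gaussian vectors $Z_t$. We write $p_1$ for the law of $Y_1$. The design analyzed by \citet{liyan2024} is
\begin{equation}\label{eq:star}
\eta_t^\star=1-\alpha_t,\qquad\sigma_t^{\star2}=\frac{(1-\alpha_t)(\alpha_t-\ab_t)}{1-\ab_t}.
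\end{equation}

\paragraph{Admissible designs.}
Following \citet{cai2026}, define the noise variance carried by the sampler through $\alpha_tv_{t-1}=\big(1-\frac{\eta_t}{1-\ab_t}\big)^2v_t+\sigma_t^2$. For $B\ge1$, we call the sampler \emph{$B$-admissible} if the following conditions hold.
\begin{itemize}
\item (\textbf{Range}) $\mathsf{snr}_1=\tau^{-2}$ and $\mathsf{snr}_T\le R^{-2}$.
\item (\textbf{Comparable steps}) For some $h\in(0,1]$ and all $2\le t\le T$, the three numbers
\[
\log\frac{\mathsf{snr}_{t-1}}{\mathsf{snr}_t},\qquad\frac{\eta_t}{1-\ab_t},\qquad\frac{\sigma_t^2}{1-\ab_t}
\]
lie in $[h/B,\,h]$.
\item (\textbf{Controlled noise}) $v_T\ge1-\ab_T$, and $v_t\le B(1-\ab_t)$ for all $t$.
\end{itemize}
For example, take a schedule with this range whose increments in $\log\mathsf{snr}_t$ are equal and at most one, and let $1\le v_T/(1-\ab_T)\le2$. Then $\eta_t=\eta_t^\star$ with any $\sigma_t^2\in[\sigma_t^{\star2},1-\alpha_t]$ is $5$-admissible. If the increments are only equal up to a constant factor, as in \citet{liyan2024}, the same holds with a larger $B$.

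\section{Main results}

We first treat arbitrary samplers, and then DDPM with exact scores.

\subsection{Query complexity of an arbitrary support}

Our main theorem is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
There are universal constants $c,k_0>0$ with the following property. For every $d$, every $\cX$ and $\tau$ as above with $k\ge k_0$, and every $\eps\in(0,1]$,
\begin{align}
Q_1&\ge c\,\bigg(\sqrt{\frac{k}{\log(kL/\eps)}}+\eps^2k\bigg),\label{eq:main1}\\
Q_n&\ge c\,n\,\eps^2k\qquad\text{for all }1\le n\le e^{ck}.\label{eq:main2}
\end{align}
\end{theorem}

To see that these bounds are tight, we compare them with known upper bounds. Appendix~\ref{sec:upper} derives the following form of them.

\begin{prop}[known upper bounds]\label{prop:upper}
\emph{(a)} Let $\Lambda\coloneqq\log(edR/\tau)$. If $\eps\le c\Lambda^{-3}$, then $Q_n\le Cn\Lambda^{12}(\sqrt k+\eps^2k)$.

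\emph{(b)} If $\eps\le cL^{-1/2}$, then a $5$-admissible DDPM sampler with coefficients \eqref{eq:star} and $T\le CkL$ achieves $\TV(q_1,p_1)\le1/4$, for every $\mu\in\cP(\cX)$ and every $\eps$-accurate oracle.
\end{prop}

Theorem~\ref{thm:main} and part (a) give $Q_1=\widetilde\Theta(\sqrt k+\eps^2k)$ on every support, where the tilde hides powers of $\log(edR/(\tau\eps))$. The sampler in part (a) uses only $k$ and $R$, so full knowledge of $\cX$ saves at most logarithmic factors. When also $\eps\ge k^{-1/4}$, we get $Q_n=\widetilde\Theta(nQ_1)$ for all $n\le e^{ck}$. At $\eps=cL^{-1/2}$, part (b) shows that DDPM is within a factor $O(L^2)$ of the best sampler designed for $\cX$. This last comparison does not involve $d$.

\begin{remark}
The lower bound is not an artifact of the TV distance. The proof looks only at the point nearest to the output in a set with separation $\tau\sqrt{k/2}$. By Markov's inequality, \eqref{eq:main1} therefore also holds for samplers whose output is within Wasserstein-1 distance $\tau\sqrt k/6$ of $\mu$.
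\end{remark}

\subsection{Optimality of the linear rate for DDPM}

Theorem~\ref{thm:main} cannot hold at $\eps=0$. If $\cX$ is a known affinely independent set, one exact value of the denoiser reveals the posterior, and hence $\mu$. A lower bound for every set with exact scores must therefore restrict the algorithm. The next theorem gives one for DDPM. It is proved in Appendix~\ref{sec:proof-ddpm}.

\begin{theorem}\label{thm:ddpm}
For every $B\ge1$ there is $c_B>0$ with the following property. For every $d$, $\cX$ and $\tau$, and every $B$-admissible sampler with $T\le c_Bk$, there is $\mu\in\cP(\cX)$ for which the sampler, run with the exact scores of $\mu$, has
\[
\TV(q_1,p_1)>1/2 .
\]
\end{theorem}

So on every support, for $B\ge5$, the best $B$-admissible design needs between $c_Bk$ and $CkL$ steps. No such design improves on \eqref{eq:star} by more than a factor $O(L)$ for any geometry. By Proposition~\ref{prop:upper}(a), the quadratic speed-up over DDPM found by \citet{chen2026b} is present, up to logarithmic factors, on every support.

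We note that both theorems are minimax statements over $\cP(\cX)$, and that the hard targets are finitely supported. A particular distribution on $\cX$ can be much easier.

\section{Analysis for general samplers (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

We draw a random target on a finite subset of $\cX$, and build an accurate oracle whose answers rarely depend on that target. Step 1 chooses the subset. Steps 2 and 3 prove \eqref{eq:main2}, and Steps 4 and 5 prove the square-root term in \eqref{eq:main1}. We assume throughout that $k$ is larger than a sufficiently large universal constant.

\subsection{Step 1: passing to a finite set}

Put $r_0\coloneqq\tau\sqrt{k/2}$. By \eqref{eq:k},
\begin{equation}\label{eq:packing}
\log N_{r_0}(\cX)\ge k/2 .
\end{equation}
A maximal $r_0$-separated subset of $\cX$ is an $r_0$-cover, so it has at least $e^{k/2}$ points. Let $\cS$ consist of $N\coloneqq\lceil e^{k/100}\rceil$ of them. Write $\kappa\coloneqq\log N$, and let $\nu$ be the uniform law on $\cS$.

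For a query $(\lambda,y)$, denote the posterior under $\nu$, its mean and its variance by
\[
\pi(x)\propto e^{-\lambda\|y-x\|^2/2},\qquad m\coloneqq\sum_{x\in\cS}\pi(x)x,\qquad V\coloneqq\sum_{x\in\cS}\pi(x)\|x-m\|^2 .
\]
Let $\E_x$ denote expectation over $y\sim\cN(x,\lambda^{-1}I_d)$, and let $\E_\nu\coloneqq N^{-1}\sum_x\E_x$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E_\nu[\pi(x)f(y)]=N^{-1}\E_x[f(y)].
\end{equation}
The first lemma is a moment form of the posterior localization in \citet{liyan2024}.

\begin{lemma}\label{lem:local}
For any set $\cS$ of $N=e^\kappa\ge3$ points, any $x,x'\in\cS$ and any $\lambda>0$,
\begin{gather}
\E_x\sqrt{\pi(x')/\pi(x)}=e^{-\lambda\|x-x'\|^2/8},\label{eq:bhat}\\
\lambda\,\E_x\big[V+\|x-m\|^2\big]\le C\kappa,\qquad\lambda^2\,\E_x\|x-m\|^4\le C\kappa^2.\label{eq:moments}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proof-local}.\end{proof}

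To \emph{decode} a vector is to replace it by its nearest point in $\cS$. By \eqref{eq:bhat} with $\lambda=\tau^{-2}$ and Markov's inequality,
\begin{equation}\label{eq:decode}
\PP\big(x+\tau G\text{ is not decoded as }x\big)\le Ne^{-k/16}\le0.01\qquad(x\in\cS).
\end{equation}

Our targets have the form $\mu_w(x)\propto w_x$, for weights $w_x\ge0$ on $\cS$. Put $\Gamma\coloneqq\sum_x\pi(x)w_x$. The denoiser of $\mu_w$ is $D^w=\Gamma^{-1}\sum_x\pi(x)w_xx$. The noisy version of $\mu_w$ has density $N\Gamma/\sum_xw_x$ with respect to that of $\nu$. Hence any oracle $\hD$ for $\mu_w$ has
\begin{equation}\label{eq:err-w}
\err(\lambda)=\frac{N}{\sum_xw_x}\,\lambda\,\E_\nu\big[\Gamma\|\hD-D^w\|^2\big].
\end{equation}

\subsection{Step 2: constructing an oracle that hides heavy points}\label{sec:weights}

This step applies to any set $\cS$ of $N=e^\kappa$ points with $N$ large. Let $J\coloneqq\lfloor\kappa/100\rfloor$ and $M\coloneqq2^J\le N^{1/100}$. Draw the weights independently, with
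\begin{equation}\label{eq:weights}
\PP(w_x=2^j)=\frac{20}{J}\,2^{-j}\quad(1\le j\le J),\qquad w_x=1\ \text{otherwise}.
\end{equation}
Call $x$ \emph{heavy} if $w_x>1$. A given point is heavy with probability at most $20/J\le1/2$, and $\E w_x\le21$. The total weight of the heavy points has mean $20N$ and variance at most $NM^2$. The other points have total weight at most $N$. By Chebyshev's inequality,
\begin{equation}\label{eq:heavy-mass}
\PP_w\big(\mu_w(\text{heavy points})\ge0.9\big)\ge0.99 .
\end{equation}
Moreover, $N^{-2}\le\mu_w(x)\le M/N$ for all $w$ and $x$.

Fix a threshold $\theta>0$. A query \emph{exposes} $x$ if $w_x>\max\{1,\theta/\pi(x)\}$. Let $\overline w_x\coloneqq\E[w_x\mid x\text{ is not exposed}]$. Set $\hw_x\coloneqq w_x$ if $x$ is exposed, and $\hw_x\coloneqq\overline w_x$ otherwise. Define
\begin{equation}\label{eq:oracle}
\hD\coloneqq\frac{\sum_x\pi(x)\hw_xx}{\sum_x\pi(x)\hw_x},\qquad
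\overline D\coloneqq\frac{\sum_x\pi(x)\overline w_xx}{\sum_x\pi(x)\overline w_x},\qquad
U\coloneqq\Gamma\,(D^w-\hD).
\end{equation}
The answer $\hD$ depends on $w$ only through the exposed points and their weights. If no point is exposed, it equals $\overline D$, which does not depend on $w$. We do not ask $\overline D$ to be the denoiser of any reference distribution. This freedom removes the bias that truncating the weights would cause on an irregular set.

\begin{lemma}\label{lem:one-query}
For every fixed query and every $x\in\cS$,
\[
\PP_w(x\text{ is exposed})\le\frac{40\,\pi(x)}{J\theta},\qquad\E_w\|U\|^2\le\frac{C\theta}{J}\,V .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proof-one-query}.\end{proof}

All weights are at least one, so $\Gamma\ge1$, and \eqref{eq:err-w} gives $\err(\lambda)\le F_\lambda(w)\coloneqq\lambda\E_\nu\|U\|^2$. By Lemmas~\ref{lem:local} and~\ref{lem:one-query}, $\E_wF_\lambda\le C\theta\kappa/J\le C\theta$. We choose $\theta=c_0\eps^2$, with a universal $c_0$ so small that $\E_wF_\lambda\le\eps^2/2$ for all $\lambda$.

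\begin{lemma}\label{lem:conc}
If $\eps^2\ge N^{-1/10}$, then $\PP_w(F_\lambda>\eps^2)\le\exp(-\sqrt N)$ for every $\lambda>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proof-conc}.\end{proof}

The oracle given to the sampler returns $\hD$ at levels with $F_\lambda(w)\le\eps^2$, and $D^w$ at all other levels. It is $\eps$-accurate for every $w$.

\subsection{Step 3: counting the heavy points that a sampler can find}

Suppose that a sampler produces $n\le e^{k/2000}\le N^{1/20}$ samples with $Q\le cn\eps^2k$ queries, where $c$ is small. Let $\mathcal A$ be the event that its decoded outputs include at least $n/10$ distinct heavy points. We bound $\PP(\mathcal A)$, averaged over $w$, in two ways.

\paragraph{A successful sampler finds many heavy points.}
Fix $w$ in the event of \eqref{eq:heavy-mass}, and let $\TV(P,(\mu_w)_\tau)\le1/4$. By \eqref{eq:decode}, we can couple $n$ independent decoded draws from $P$ with $n$ independent draws from $\mu_w$, so that each pair differs with probability at most $0.26$. Call a pair good if its two entries are equal and heavy. The expected number of pairs that are not good is at most $0.36n$. By Markov's inequality, at least $n/10$ pairs are good with probability at least $0.6$. The draws from $\mu_w$ are distinct except with probability $n^2M/N\le0.01$. Hence
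\begin{equation}\label{eq:A-lower}
\PP(\mathcal A)\ge0.99\,(0.59-1/4)>0.3 .
\end{equation}

\paragraph{Few queries reveal few heavy points.}
Fix the random seed of the sampler. Consider first the \emph{ideal run}, in which every query is answered by $\hD$. Condition on the points exposed by each of the first $i$ queries, and on their weights. This determines the next query. For a point not yet exposed, the conditioning says only that $w_x\le u_x$ for some $u_x\ge1$, an event of probability at least $1/2$. The weights remain independent.

By Lemma~\ref{lem:one-query}, the next query therefore exposes at most $80/(J\theta)$ new points in expectation. In the same way, a decoded output that was never exposed is heavy with conditional probability at most $40/J$. Let $\Xi$ be the number of exposed points plus the number of heavy decoded outputs that were never exposed. For $c$ small and $k$ large,
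\[
\E\,\Xi\le\frac{80Q}{J\theta}+\frac{40n}{J}\le\frac n{1000},\qquad\text{so}\qquad\PP(\Xi\ge n/10)\le0.01 .
\]

We now compare the ideal run with the real one. They are identical if $Q=0$. If $Q\ge1$, then $\eps^2\ge1/(nk)\ge N^{-1/10}$, so Lemma~\ref{lem:conc} applies. The ideal run is determined by the final list of pairs $(x,w_x)$ that it exposes. Indeed, each query exposes exactly those members of this list that exceed its threshold, so the run can be reconstructed query by query. There are at most $(NJ+1)^n$ lists with at most $n$ entries. On $\{\Xi<n/10\}$, all queried levels thus belong to a deterministic set of size at most $Q(NJ+1)^n$. The probability that $F_\lambda>\eps^2$ for some $\lambda$ in this set is at most
\[
Q(NJ+1)^n\exp(-\sqrt N)\le0.01 .
\]
Outside these two exceptional events, the real run equals the ideal run and $\mathcal A$ fails. So $\PP(\mathcal A)\le0.02$, which contradicts \eqref{eq:A-lower}. This proves \eqref{eq:main2}, and in particular $Q_1\ge1$.

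\subsection{Step 4: extracting a homogeneous subset}

Put $\Delta\coloneqq30\sqrt{\kappa\log(kL/\eps)}$. It remains to show that $Q_1\ge\kappa/(500\Delta)$. Since $Q_1\ge1$, we may assume that $\Delta\le\kappa/100$. Define
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\exp\Big(-\frac{\Delta^2}{100\kappa}\Big),\qquad\text{so that}\qquad\max\{e^{-\Delta},N^{-1}\}\le\gamma\le(\eps/k)^9 .
\end{equation}

On the cube, the log-posterior of the true point is a sum of independent terms, and so it concentrates. On a general set this can fail, because different parts of the set are resolved at different noise levels. The next lemma restores concentration, at all levels, by passing to one large subset.

\begin{lemma}\label{lem:homog}
There are $\cS'\subseteq\cS$ with $|\cS'|\ge Ne^{-\Delta}$ and a function $H:(0,\infty)\to[0,\kappa]$ with the following property. Let $\nu'$ be uniform on $\cS'$, let $X\sim\nu'$, and let $\pi'$ be the posterior under $\nu'$ given $y=X+\lambda^{-1/2}G$. Then, for every $\lambda>0$,
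\[
\PP\big(|\log\pi'(X)+H(\lambda)|>5\Delta\big)\le4\gamma .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proof-homog}.\end{proof}

\subsection{Step 5: hiding the size of a random subset}

In this step $\nu,\pi,m,V$ and $\Gamma$ refer to $\cS'$. Lemma~\ref{lem:local}, \eqref{eq:bayes} and \eqref{eq:err-w} apply with $|\cS'|$ in place of $N$. Call $x\in\cS'$ \emph{typical} for a query if $|\log\pi(x)+H(\lambda)|\le5\Delta$.

Draw $u$ uniformly from $[\kappa/4,\kappa/2]$. Form $\cC$ by keeping each point of $\cS'$ independently with probability $e^{-u}$, and set $w_x\coloneqq e^u\mathbf 1\{x\in\cC\}$. The target $\mu_w$ is uniform on $\cC$. Call the instance \emph{regular} if $\sum_xw_x\ge|\cS'|/2$. Since $e^{-u}|\cS'|\ge N^{0.49}$, Chebyshev's inequality shows that it is regular with probability at least $0.99$.

Call a query \emph{silent} in either of the following cases:
\begin{enumerate}
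\item[(i)] $H(\lambda)\ge u+6\Delta$;
\item[(ii)] $H(\lambda)\le u-6\Delta$, and $\cC$ contains no typical point.
\end{enumerate}
We would like to answer silent queries by $m$, and all others by $D^w$. By \eqref{eq:err-w}, on a regular instance this rule has $\err(\lambda)\le2F'_\lambda$, where
\[
F'_\lambda\coloneqq\lambda\,\E_\nu\big[\Gamma\|D^w-m\|^2\mathbf 1\{\text{silent}\}\big].
\]
We set $F'_\lambda=0$ if $\cC$ is empty.

\paragraph{Accuracy.}
Fix $u$ and $\lambda$, and let $\E$ average over both $\cC$ and $y$. Put
\[
W\coloneqq\sum_x\pi(x)w_x(x-m)=\Gamma(D^w-m),\qquad W_4\coloneqq\sum_x\pi(x)w_x\|x-m\|^4 .
\]
Jensen's inequality gives $\Gamma\|D^w-m\|^4\le W_4$, and so $\Gamma\|D^w-m\|^2\le\|W\|^{2/3}W_4^{1/3}$. Since $\E w_x=1$, \eqref{eq:bayes} and \eqref{eq:moments} give $\lambda^2\E W_4\le C\kappa^2$. By Cauchy--Schwarz and Lemmas~\ref{lem:local} and~\ref{lem:homog},
\begin{equation}\label{eq:atyp}
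\sqrt\lambda\,\E_\nu\sum_{x\text{ not typical}}\pi(x)\|x-m\|\le C\sqrt{\gamma\kappa}.
\end{equation}

In case (ii), only points that are not typical contribute to $W$, so \eqref{eq:atyp} bounds $\sqrt\lambda\,\E[\|W\|\mathbf 1\{\text{silent}\}]$. In case (i), write $W=\sum_x\pi(x)(w_x-1)(x-m)$. The points that are not typical contribute at most twice \eqref{eq:atyp}. Given $y$, the remaining terms are independent and centered, and their sum has second moment at most
\[
e^u\sum_{x\text{ typical}}\pi(x)^2\|x-m\|^2\le e^{u-H(\lambda)+5\Delta}\,V\le\gamma V .
\]
In both cases $\sqrt\lambda\,\E[\|W\|\mathbf 1\{\text{silent}\}]\le C\sqrt{\gamma\kappa}$. H\"older's inequality now gives $\E F'_\lambda\le C\gamma^{1/3}\kappa$. By Markov's inequality and \eqref{eq:gamma},
\begin{equation}\label{eq:bad-level}
\PP(2F'_\lambda>\eps^2)\le C\gamma^{1/3}\kappa/\eps^2\le1/\kappa .
\end{equation}
The oracle follows the rule above at levels with $2F'_\lambda\le\eps^2$, and returns $D^w$ at all other levels. It is $\eps$-accurate on every regular instance.

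\paragraph{Conclusion.}
Fix a query. We have $\PP(|H(\lambda)-u|<6\Delta)\le48\Delta/\kappa$. There are at most $e^{H(\lambda)+5\Delta}$ typical points, so when $H(\lambda)\le u-6\Delta$, the set $\cC$ contains one with probability at most $e^{-\Delta}$. Together with \eqref{eq:bad-level}, the probability that the instance is regular and the answer differs from $m$ is at most $50\Delta/\kappa$.

Now take a sampler with $Q\le\kappa/(500\Delta)$ queries, and run it with all answers equal to $m$. The queries and output of this run are independent of $(u,\cC)$, so its decoded output lies in $\cC$ with probability at most $e^{-\kappa/4}$. By a union bound over its queries, the probability that the instance is regular and the real run differs from this one is at most $0.1$. Hence, for some regular instance, the real decoded output lies in $\cC$ with probability at most $0.2$. Under $(\mu_w)_\tau$ this probability is at least $0.99$, by \eqref{eq:decode}. So the sampler fails.

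We have shown that $Q_1\ge\kappa/(500\Delta)\ge c\sqrt{k/\log(kL/\eps)}$. Averaging this bound with \eqref{eq:main2} for $n=1$ gives \eqref{eq:main1}. \qed

\section{Discussion}

Metric entropy entered the theory of diffusion models as a sufficient condition for fast sampling. We have shown that it is also necessary, one support at a time. Up to logarithmic factors, the minimax cost is $\sqrt k+\eps^2k$ for the best sampler and $k$ for DDPM.

Several questions remain. Our upper and lower bounds differ by logarithmic factors, which matter for sets whose entropy is spread thinly over many scales. A characterization up to constants would probably need a multiscale functional of $\cX$. Theorem~\ref{thm:ddpm} uses the injected noise, and covers neither DDIM nor designs whose noise vanishes as $k$ grows. We do not know whether such a design can reach $o(k)$ steps with fixed coefficients. Finally, it would be useful to find the geometric parameter that governs the number of parallel rounds.

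\appendix

\section{Proof of auxiliary lemmas for general samplers}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:proof-local}

With $y=x+\lambda^{-1/2}G$, we have
\begin{equation}\label{eq:ratio}
\frac{\pi(x')}{\pi(x)}=\exp\Big(\sqrt\lambda\,\langle G,x'-x\rangle-\frac\lambda2\|x'-x\|^2\Big).
\end{equation}
This gives \eqref{eq:bhat}. Put $\delta(x')\coloneqq\lambda\|x'-x\|^2$. Since $\pi(x')\le\sqrt{\pi(x')/\pi(x)}$, we get $\E_x\pi(x')\le e^{-\delta(x')/8}$. Thus, for $j\in\{1,2\}$,
\[
\E_x\sum_{x'}\pi(x')\delta(x')^j\le(16\kappa)^j+\frac1N\sum_{x':\,\delta(x')>16\kappa}\delta(x')^je^{-\delta(x')/16}\le C\kappa^j .
\]
Now \eqref{eq:moments} follows from the identity $\lambda(V+\|x-m\|^2)=\sum_{x'}\pi(x')\delta(x')$ and Jensen's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:one-query}}\label{sec:proof-one-query}

The first claim follows by summing \eqref{eq:weights} over those $j$ with $2^j>\theta/\pi(x)$.

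For the second, the definition of $\hD$ gives $\sum_x\pi(x)\hw_x(x-\hD)=0$. Therefore
\begin{equation}\label{eq:U}
U=\sum_x\pi(x)(w_x-\hw_x)(x-\hD).
\end{equation}
Condition on the exposed points and their weights. Then $\hD$ is fixed, and the terms of \eqref{eq:U} are independent and centered. The terms of exposed points vanish. A point is not exposed with probability at least $1/2$, and in that case the conditional variance of its weight is at most
\[
\E\big[(w_x-1)^2\mid x\text{ is not exposed}\big]\le2\cdot\frac{20}J\sum_{j\ge1:\,2^j\le\theta/\pi(x)}2^j\le\frac{80\,\theta}{J\pi(x)} .
\]
The conditional expectation of $\|U\|^2$ is thus at most
\[
\frac{80\theta}J\sum_x\pi(x)\|x-\hD\|^2=\frac{80\theta}J\big(V+\|\hD-m\|^2\big).
\]
Since $\sum_x\pi(x)\hw_x\ge1$, Jensen's inequality gives $\|\hD-m\|^2\le\sum_x\pi(x)\hw_x\|x-m\|^2$. The right side has mean at most $21V$, because $\E\hw_x=\E w_x\le21$. \qed

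\subsection{Proof of Lemma~\ref{lem:conc}}\label{sec:proof-conc}

We bound the influence of one weight on $F_\lambda$. Put $e_x\coloneqq w_x-\hw_x$. By \eqref{eq:U},
\[
U=\sum_x\pi(x)e_x(x-m)-\Big(\sum_x\pi(x)e_x\Big)(\hD-m).
\]
Since $w_x,\hw_x\in[1,M]$, we have $\|\hD-m\|\le M\sqrt V$ and $\|U\|\le2M^2\sqrt V$.

Change the single weight $w_x$. Among the surrogate weights, only $\hw_x$ can change. Then $e_x$ moves by at most $2M$, and $\hD$ moves by at most $M\pi(x)(\|x-m\|+M\sqrt V)$. So $U$ moves by at most $3M^3\pi(x)(\|x-m\|+\sqrt V)$. By \eqref{eq:bayes} and \eqref{eq:moments}, $F_\lambda$ moves by at most
\[
12M^5\lambda\,\E_\nu\Big[\pi(x)\sqrt V\big(\|x-m\|+\sqrt V\big)\Big]\le\frac{CM^5\kappa}N .
\]
Recall that $\E_wF_\lambda\le\eps^2/2$. Lemma~\ref{lem:standard}(a) gives, for $N$ large,
\[
\PP_w(F_\lambda>\eps^2)\le\exp\Big(-\frac{c\,\eps^4N}{M^{10}\kappa^2}\Big)\le\exp\Big(-\frac{cN^{0.7}}{\kappa^2}\Big)\le\exp(-\sqrt N).
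\]
\qed

\subsection{Proof of Lemma~\ref{lem:homog}}\label{sec:proof-homog}

Here $\pi$, $m$ and $V$ refer to the full set $\cS$. For $x\in\cS$, define $H_x(\lambda)\coloneqq\E_x[-\log\pi(x)]\ge0$.

\paragraph{Concentration for each point.}
The variable $-\log\pi(x)$ is the logarithm of the sum of the ratios \eqref{eq:ratio} over $x'\in\cS$. Let $\Sigma_1$ be the part of this sum with $\lambda\|x'-x\|^2\le16\kappa$, and let $\Sigma_2$ be the rest. Since $\Sigma_1\ge1$ and $\log(1+z)\le\sqrt z$,
\[
0\le-\log\pi(x)-\log\Sigma_1\le\sqrt{\Sigma_2}.
\]
By \eqref{eq:bhat}, $\E_x\sqrt{\Sigma_2}\le Ne^{-2\kappa}=1/N$. The function $\log\Sigma_1$ is $4\sqrt\kappa$-Lipschitz in $G$. So Lemma~\ref{lem:standard}(b) and Markov's inequality give
\begin{equation}\label{eq:point-conc}
\PP_x\big(|\log\pi(x)+H_x(\lambda)|>\Delta\big)\le2\exp\Big(-\frac{(\Delta-2)^2}{32\kappa}\Big)+\frac1N\le3\gamma .
\end{equation}

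\paragraph{Regularity of the curves $H_x$.}
Gaussian integration by parts gives $\E_x\langle G,m-x\rangle=\sqrt\lambda\,\E_xV$. Differentiating in $\lambda$, we obtain a special case of the identity of \citet{verdu2010}:
\[
H_x'(\lambda)=\E_x\Big[\frac{\langle G,m-x\rangle}{2\sqrt\lambda}-\frac{V+\|m-x\|^2}2\Big]=-\frac12\E_x\|m-x\|^2 .
\]
Thus $H_x$ is nonincreasing, with $H_x(0+)=\kappa$, and $|\lambda H_x'(\lambda)|\le C\kappa$ by \eqref{eq:moments}. Since $\|m-x\|\le2R$, we have $H_x(R^{-2})\ge\kappa-2$. By \eqref{eq:bhat} and the separation of $\cS$, we also have $H_x(\tau^{-2})\le Ne^{-k/16}\le1$. Consequently a geometric grid of $n_0\le C\kappa L$ points in $[R^{-2},\tau^{-2}]$ cuts $(0,\infty)$ into intervals on each of which every $H_x$ varies by at most $2$.

\paragraph{Choosing the subset.}
The \emph{profile} of $x$ is the sequence of values $\lfloor H_x(\lambda)/\Delta\rfloor$ along the grid. It is nonincreasing, so it is determined by the number of entries that are at least $j$, for each integer $1\le j\le\kappa/\Delta$. The number of profiles is therefore at most $(n_0+1)^{\kappa/\Delta}\le e^\Delta$, by the choice of $\Delta$.

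Let $\cS'$ be a largest class of points with a common profile, so that $|\cS'|\ge Ne^{-\Delta}$. Let $H\coloneqq H_{x_0}$ for one $x_0\in\cS'$. Then
\begin{equation}\label{eq:profile}
|H_x(\lambda)-H(\lambda)|\le\Delta+4\le2\Delta\qquad\text{for all }x\in\cS'\text{ and }\lambda>0 .
\end{equation}

Finally, $\pi'(x)=\pi(x)/\pi(\cS')$ for $x\in\cS'$. The law of $y$ under $\nu'$ has density $\pi(\cS')/\nu(\cS')$ with respect to its law under $\nu$. So, under $\nu'$,
\[
\PP\big(\pi(\cS')<e^{-2\Delta}\big)\le e^{-2\Delta}/\nu(\cS')\le e^{-\Delta}\le\gamma .
\]
Outside this event, $|\log\pi'(X)-\log\pi(X)|\le2\Delta$. Combining this with \eqref{eq:point-conc} and \eqref{eq:profile} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:ddpm}}\label{sec:proof-ddpm}

We use the weights of Section~\ref{sec:weights} again. Up to a certain noise level, the noise injected by the sampler masks the difference between the exact denoiser and $\overline D$. By that level, the sampler has already committed to a point. In this appendix, constants may depend on $B$.

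\subsection{Preliminaries}

Suppose that $T\le c_Bk$. Then $k$ is large when $c_B$ is small, and $R/\tau\ge\sqrt k\ge e$. Admissibility gives $Th\ge2\log(R/\tau)\ge L$. Hence
\begin{equation}\label{eq:h-large}
1\ge h\ge\frac{L}{c_Bk}.
\end{equation}

\paragraph{A subset with one scale.}
Start from $r_0=\tau\sqrt{k/2}$, and double the radius until it first reaches $R$. This takes at most $2L$ doublings, and at the end one ball covers $\cX$. By \eqref{eq:packing}, some $r\in[r_0,R)$ satisfies $N_r(\cX)\ge e^{k/(4L)}N_{2r}(\cX)$. Some ball of radius $2r$ then meets $\cX$ in a set whose $r$-covering number is at least $e^{k/(4L)}$. So $\cX$ contains at least $e^{k/(4L)}$ points with mutual distances in $[r,4r]$.

Let $\cS$ consist of $N=e^\kappa\coloneqq\lfloor e^{c_1k/L}\rfloor$ of these points. Here $c_1\coloneqq\min\{1/100,1/(2K)\}$, and $K=K(B)$ is the constant of Lemma~\ref{lem:lock} below. The decoding bound \eqref{eq:decode} holds for this set. By \eqref{eq:h-large}, both $\kappa$ and $h\kappa$ are as large as we wish when $c_B$ is small.

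\paragraph{Normalization.}
Fix $x_\star\in\cS$, and apply the map $x\mapsto(x-x_\star)/r$ to $\cS$. Now $0\in\cS$, and all distances in $\cS$ lie in $[1,4]$. For $i=T-t$, put
\[
y_i\coloneqq\frac{Y_t/\sqrt{\ab_t}-x_\star}{r},\qquad\lambda_i\coloneqq r^2\,\mathsf{snr}_t,\qquad a_i\coloneqq\frac{\eta_t}{1-\ab_t},\qquad\omega_i\coloneqq\frac{\sigma_t}{r\sqrt{\ab_t}} .
\]
With exact scores for a target $\mu$ on $\cS$, and after relabeling the noise, \eqref{eq:ddpm} becomes
\begin{equation}\label{eq:chain}
y_{i+1}=y_i+a_i(D_i-y_i)+\omega_iZ_i,\qquad D_i\coloneqq D^\mu_{\lambda_i}(y_i).
\end{equation}
Admissibility gives
\begin{equation}\label{eq:adm}
a_i,\ \ \lambda_i\omega_i^2,\ \ \log(\lambda_{i+1}/\lambda_i)\ \in\ [h/B,h],\qquad\lambda_0\le1,\qquad\lambda_{T-1}\ge k/2\ge K\kappa .
\end{equation}

Split $y_i=z_i+b_i$, where $z_0=0$, $b_0=y_0$, and
\[
z_{i+1}=z_i+a_i(D_i-z_i),\qquad b_{i+1}=(1-a_i)b_i+\omega_iZ_i .
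\]
Then $z_i$ lies in the convex hull of $\cS$. The vector $b_i$ is an isotropic Gaussian, with variance $v_t/(r^2\ab_t)\le B/\lambda_i$ per coordinate. Its squared mean $\|\E b_i\|^2$ is at most this variance. This holds at $i=0$, because $\|x_\star\|^2\le R^2\le1/\mathsf{snr}_T\le v_T/\ab_T$, and the recursion preserves it. Thus, for $x\in\cS$,
\begin{equation}\label{eq:b}
\langle b_i,x\rangle\text{ is Gaussian, with absolute mean and standard deviation at most }4\sqrt{B/\lambda_i}.
\end{equation}

\subsection{The sampler commits to one point}

Support recovery with coarse steps has also been studied by \citet{alieva2026}. We need a statement that locates, within a constant factor, the noise level by which it happens.

\begin{lemma}\label{lem:lock}
There is $K=K(B)\ge 2$ with the following property. Suppose that $N\ge3$, $h\kappa\ge1$ and $\min_{x\in\cS}\mu(x)\ge N^{-2}$. Then, with probability at least $0.98$, all iterates $y_i$ with $\lambda_i\ge K\kappa$ are decoded as the same point of $\cS$.
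\end{lemma}

\begin{proof}
Write $\|b\|_\cS\coloneqq\max_{x\in\cS}|\langle b,x\rangle|$. We consider only indices with $\lambda_i\ge K_0\kappa$, where $K_0=K_0(B)$ is large. These indices satisfy $i\ge1$. By \eqref{eq:b} and Lemma~\ref{lem:standard}(c),
\[
\E\|b_i\|_\cS+2\kappa/\lambda_i\le\zeta\coloneqq CK_0^{-1/2},
\]
and we may assume that $\zeta\le1$.

\emph{A potential.} Define
\[
\psi_\lambda(y)\coloneqq\frac1\lambda\log\sum_{x\in\cS}\mu(x)\exp\Big(\lambda\big(\langle y,x\rangle-\tfrac12\|x\|^2\big)\Big).
\]
This function is convex in $y$, is $1$-Lipschitz for $\|\cdot\|_\cS$, and is nondecreasing in $\lambda$. At $(\lambda_i,y_i)$ its gradient is $D_i$ and its Laplacian is $\lambda_iV_i$, where $V_i$ is the trace of the posterior covariance under $\mu$. It is within $2\kappa/\lambda$ of $\max_x(\langle y,x\rangle-\frac12\|x\|^2)$.

Let $\rho_i$ be the distance from $z_i$ to $\cS$, and put $f_i\coloneqq\E[\frac12\|z_i\|^2-\psi_{\lambda_i}(y_i)]$. The properties above give $|f_i-\frac12\E\rho_i^2|\le\zeta$, so $f_i\in[-1,9]$. Put $g_i\coloneqq\|D_i-z_i\|\le4$. The posterior mean of $\|x-z_i\|^2$ is $V_i+g_i^2$, so
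\begin{equation}\label{eq:V-lower}
V_i\ge\rho_i^2-g_i^2 .
\end{equation}

\emph{Progress from the drift.} By monotonicity in $\lambda$ and convexity in $y$,
\[
\E\psi_{\lambda_{i+1}}(y_{i+1})\ge\E\psi_{\lambda_i}(y_i)+a_i\E\langle D_i,D_i-z_i-b_i\rangle .
\]
Also
\begin{equation}\label{eq:z-step}
\tfrac12\|z_{i+1}\|^2-\tfrac12\|z_i\|^2=a_i\langle z_i,D_i-z_i\rangle+\tfrac12a_i^2g_i^2 .
\end{equation}
Since $a_i\le1$ and $|\langle D_i,b_i\rangle|\le\|b_i\|_\cS$, we obtain
\begin{equation}\label{eq:drift}
f_{i+1}-f_i\le a_i\big(-\tfrac12\E g_i^2+\zeta\big).
\end{equation}

\emph{Progress from the noise.} Given everything before $Z_{i-1}$, we have $y_i=y^\circ+\omega_{i-1}Z_{i-1}$ for a fixed vector $y^\circ$. The function $\phi(\omega)\coloneqq\E\psi_{\lambda_i}(y^\circ+\omega G)$ is convex. Gaussian integration by parts gives $\phi'(\omega_{i-1})=\omega_{i-1}\lambda_i\E[V_i\mid y^\circ]$. Apply the tangent inequality for $\phi$ at $\omega_{i-1}$, and average over $y^\circ$:
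\[
\E\psi_{\lambda_i}(y_i+\omega_iZ_i)-\E\psi_{\lambda_i}(y_i)\ge\Big(\sqrt{\omega_{i-1}^2+\omega_i^2}-\omega_{i-1}\Big)\omega_{i-1}\lambda_i\E V_i\ge c_2a_i\E V_i .
\]
Here $c_2\coloneqq1/(B+B\sqrt{1+B})$. The last step uses $\omega_i^2\le B\omega_{i-1}^2$ and $\lambda_i\omega_i^2\ge a_i/B$, which follow from \eqref{eq:adm}.

Adding the drift $a_i(D_i-z_i-b_i)$ changes $\psi_{\lambda_i}$ by at most $a_i(4g_i+\|b_i\|_\cS)$. The right side of \eqref{eq:z-step} is at most $6a_ig_i$. Using \eqref{eq:V-lower} and $c_2g_i^2\le4g_i$, we get
\begin{equation}\label{eq:noise}
f_{i+1}-f_i\le a_i\big(-c_2\E\rho_i^2+14\,\E g_i+\zeta\big).
\end{equation}

\emph{Reaching a point.} Put $g_\star\coloneqq10^{-4}c_2/28$, and take $K_0$ so large that $\zeta\le g_\star^2/4$. Suppose that $\E\rho_i^2\ge10^{-4}$. Use \eqref{eq:noise} if $\E g_i\le g_\star$, and \eqref{eq:drift} otherwise. In both cases
\[
f_{i+1}-f_i\le-\frac{g_\star^2}4a_i\le-\frac{g_\star^2}{4B}\log\frac{\lambda_{i+1}}{\lambda_i}.
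\]
Set $K\coloneqq K_0\exp(2+40B/g_\star^2)$. If this inequality held at all indices with $K_0\kappa\le\lambda_i<K\kappa$, then $f_i$ would fall by more than $10$, which is impossible. So one such deterministic index $i_0$ has $\E\rho_{i_0}^2<10^{-4}$. With probability at least $0.99$, there is then a point $x^\circ\in\cS$ with $\|z_{i_0}-x^\circ\|\le0.1$.

\emph{Staying at that point.} By \eqref{eq:b}, $\PP(\|b_i\|_\cS>0.01)\le2Ne^{-c\lambda_i}$ for $i\ge i_0$. A unit interval of $\log\lambda$ contains at most $1+B/h\le2B\kappa$ indices. So, for $K_0$ large, $\|b_i\|_\cS\le0.01$ for all $i\ge i_0$ with probability at least $0.99$.

Assume that both events hold, and suppose that $\|z_i-x^\circ\|\le0.1$ for some $i\ge i_0$. For every other $x\in\cS$,
\[
\tfrac12\|y_i-x\|^2-\tfrac12\|y_i-x^\circ\|^2\ge\tfrac12(0.9^2-0.1^2)-0.02=0.38 .
\]
Hence $y_i$ is decoded as $x^\circ$, and the posterior mass outside $x^\circ$ is at most $N^2e^{-0.38\lambda_i}\le1/40$. It follows that $\|D_i-x^\circ\|\le0.1$, and so $\|z_{i+1}-x^\circ\|\le0.1$. Induction on $i$ completes the proof.
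\end{proof}

\subsection{The chosen point is unlikely to be heavy}

Draw $w$ as in \eqref{eq:weights}, and take $\mu=\mu_w$. Let $i_\star$ be the first index with $\lambda_i\ge K\kappa$. At step $i$, define exposure and $\overline D$ as in Section~\ref{sec:weights}, with the threshold $\theta_i\coloneqq(h\lambda_i)^{-1/2}$. We compare three laws of $(y_0,\ldots,y_{i_\star})$, all given by \eqref{eq:chain} with different denoisers:
\begin{itemize}
\item $P_w$ uses $D^w$, and is the law of the sampler;
\item $\overline P$ uses $\overline D$, and does not depend on $w$;
\item $P'_w$ uses $\overline D$ at queries that expose a point, and $D^w$ at all other queries.
\end{itemize}
Let $\mathcal E_w$ be the event that some query with $i<i_\star$ exposes a point. When driven by the same noise, the chains $P_w$ and $P'_w$ agree until this happens. Hence $\TV(P_w,P'_w)\le P'_w(\mathcal E_w)$, and
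\begin{equation}\label{eq:three}
\TV(P_w,\overline P)\le\overline P(\mathcal E_w)+2\,\TV(\overline P,P'_w).
\end{equation}

By \eqref{eq:adm} and a geometric sum,
\[
\sum_{i<i_\star}\sqrt{h\lambda_i}\le\frac{\sqrt{hK\kappa}}{1-e^{-h/(2B)}}\le C\sqrt{\kappa/h}.
\]
Under $\overline P$ the queries are independent of $w$, so Lemma~\ref{lem:one-query} applies to each of them. First,
\[
\E_w\overline P(\mathcal E_w)\le\sum_{i<i_\star}\frac{40}{J\theta_i}\le\frac C{\sqrt{h\kappa}} .
\]
Second, at a query that exposes no point, $\|D^w-\overline D\|\le\|U\|$, because $\hD=\overline D$ and $\Gamma\ge1$. We also have $V\le16$ and $a_i^2/\omega_i^2\le Bh\lambda_i$. The chain rule for the KL divergence gives
\[
\E_w\KL(\overline P\,\|\,P'_w)\le\sum_{i<i_\star}\frac{a_i^2}{2\omega_i^2}\cdot\frac{C\theta_i}J\le\frac CJ\sum_{i<i_\star}\sqrt{h\lambda_i}\le\frac C{\sqrt{h\kappa}} .
\]
By \eqref{eq:three} and Pinsker's inequality, $\E_w\TV(P_w,\overline P)\le C(h\kappa)^{-1/4}\le0.01$ when $c_B$ is small.

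Under $\overline P$, the decoded value of $y_{i_\star}$ is heavy with probability at most $20/J\le0.01$. Under $P_w$, this probability is thus at most $0.02$, on average over $w$. Lemma~\ref{lem:lock} applies to every $\mu_w$. So the decoded final output is heavy with probability at most $0.04$, on average over $w$.

On the other hand, $X_1/\sqrt{\ab_1}$ has law $(\mu_w)_\tau$ in the original coordinates. By \eqref{eq:decode} and \eqref{eq:heavy-mass}, it is decoded as a heavy point with probability at least $0.88$, on average over $w$. Therefore $\E_w\TV(q_1,p_1)\ge0.84$, and some $w$ gives the required target. \qed

\section{Technical lemmas}

\subsection{Standard inequalities}

\begin{lemma}\label{lem:standard}
\emph{(a)} If a function $F$ of $N$ independent variables changes by at most $a$ when one variable is changed, then $\PP(F-\E F>s)\le\exp(-2s^2/(Na^2))$ for $s>0$.

\emph{(b)} If $F$ is $a$-Lipschitz and $G$ is standard Gaussian, then $\PP(|F(G)-\E F(G)|>s)\le2\exp(-s^2/(2a^2))$ for $s>0$.

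\emph{(c)} If $\xi_1,\ldots,\xi_N$ are centered Gaussians with variances at most $a^2$, then $\E\max_j|\xi_j|\le a\sqrt{2\log(2N)}$.
\end{lemma}
\begin{proof}See Theorem 6.2, Theorem 5.6 and Section 2.5 of \citet{blm2013}.\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

\paragraph{Part (a).}
Theorem 1.1 of \citet{chen2026b} states the following. Suppose that $\E_\mu\|X\|^2\le d$. Let $\delta,\epsilon_0\in(0,1)$ and $\eta\in(0,1]$, and put $\ell\coloneqq C^*\log(2d/(\eta\delta\epsilon_0))$ for a universal $C^*$. Let $d_\star\le d$ be a given upper bound on $\min\{d,k(\operatorname{supp}\mu,\sqrt\delta)\}$. Suppose that \eqref{eq:acc} holds for $\lambda\le1/\delta$. Then a sampler with at most $(\sqrt{d_\star}+\eta d_\star)\ell^6$ queries has output within TV distance $\epsilon_0+\eps\ell^3/\sqrt\eta$ of $\mu*\cN(0,\delta I_d)$.

Rescale $\cX$ by $1/R$, and take $\delta=\tau^2/R^2$, $\epsilon_0=1/8$ and $d_\star=\min\{d,k\}$. For $\eta\ge k^{-1/2}\ge\tau/R$, we have $\ell\le\ell_0\coloneqq C\Lambda$. Choose $\eta=\max\{k^{-1/2},64\eps^2\ell_0^6\}$, which is at most one by assumption. The error is at most $1/4$, and $n$ independent runs give the claim.

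\paragraph{Part (b).}
Bounds of this type are due to \citet{potaptchik2024} and \citet{huang2024}. We give the short information-theoretic argument in our notation; see \citet{wainwright2026} and \citet{aghapour2026} for refinements.

Let $\lambda_0<\cdots<\lambda_{T-1}$ be the values of $\mathsf{snr}_t$. Take them in geometric progression from $(100R^2)^{-1}$ to $\tau^{-2}$, with ratio $e^h$ and $T-1=\lceil100k\log(100R^2/\tau^2)\rceil$. Then $h\le1/(100k)$ and $T\le CkL$. Take $v_T=1-\ab_T$, and put $\delta_i\coloneqq\lambda_{i+1}-\lambda_i\le2h\lambda_i$.

With the coefficients \eqref{eq:star}, the vectors $\xi_i\coloneqq\lambda_iY_{T-i}/\sqrt{\ab_{T-i}}$ satisfy
\[
\xi_{i+1}=\xi_i+\delta_i\hD_{\lambda_i}(\xi_i/\lambda_i)+\sqrt{\delta_i}\,Z_i,\qquad\xi_0\sim\cN(0,\lambda_0I_d).
\]
Compare them with $\xi(\lambda)=\lambda X+\mathsf B_\lambda$, where $X\sim\mu$ and $\mathsf B$ is an independent Brownian motion. In its own filtration this process has drift $D^\mu_\lambda(\xi(\lambda)/\lambda)$, which is a martingale. Let $\mathsf m(\lambda)$ be the mean squared error of this estimate of $X$. Girsanov's theorem and the martingale property give
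\[
\KL(q_1\,\|\,p_1)\le\frac{\lambda_0R^2}2+\frac12\sum_i\delta_i\Big(\mathsf m(\lambda_i)-\mathsf m(\lambda_{i+1})+\frac{\eps^2}{\lambda_i}\Big)
\le\frac1{200}+h\int_0^{\tau^{-2}}\mathsf m(\lambda)\,\mathrm d\lambda+CL\eps^2 .
\]
The second step is summation by parts, using that $\mathsf m$ is nonincreasing. The integral equals twice the mutual information $I(X;X+\tau G)$ \citep{guo2005}. Conditioning on the ball of an $r$-cover that contains $X$ gives $I(X;X+\tau G)\le\log N_r(\cX)+r^2/(2\tau^2)$ for every $r$, so this information is at most $k$. The divergence is thus at most $1/8$ when $\eps\le cL^{-1/2}$, and Pinsker's inequality finishes the proof. \qed

\end{document}
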